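# Resonance, decay and detectability of Granger causality for subsampled continuous-time processes with arbitrary delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality computed from a sampled neural signal depends on the sampling interval $\Delta$. Barnett and Seth determined this dependence for a bivariate model with a single one-way delay and uncorrelated noise. They found resonances, exponential decay and an optimal sampling rate, and conjectured that these effects are general. We analyse all three for stable continuous-time autoregressions of any dimension, with feedback, correlated noise and any finite measure of delays.

Our main theorem gives the causality lost per unit time through sampling, explicitly and with a uniform error $O(\Delta^2)$. Each point delay from source to target contributes the same periodic waveform, while distributed delays contribute nothing at first order. For coarse sampling we prove exponential decay when the kernel has an exponential moment, and show that it can fail otherwise. Finally, we locate the best interval for a record of length $T$ under Barnett and Seth's $\chi^2$ criterion. In one-way systems with uncorrelated noise it scales as $T^{-1/3}$ for point delays and as $T^{-1/5}$ for delays with a bounded density.

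## 1. Introduction

An electrode or a scanner reports a continuously evolving signal only at multiples of a sampling interval $\Delta$. Granger causality, or GC (Granger, 1969; Geweke, 1982), estimated from such a record therefore reflects the instrument as well as the neural circuit. Sampling can create causality, and it can also hide causality that is present.

Barnett and Seth (2017) studied the second problem using continuous-time vector autoregressions (CTVARs). Their key result is a closed form for the subsampled GC of the *minimal CTVAR*

$$dX=-aX(t)\,dt+cY(t-\tau)\,dt+dW_x,\qquad dY=-bY(t)\,dt+dW_y, \tag{1}$$

with uncorrelated noises. They drew three conclusions from it:

1. GC oscillates as the sampling frequency resonates with the delay, producing "black spots" and "sweet spots" of detectability.
2. GC decays exponentially for large $\Delta$.
3. A record of fixed length has a non-zero optimal sampling interval, which they located numerically.

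They conjectured (§5.3) that these phenomena extend beyond (1), and that distributed delays smear the resonances. Multiple delays, feedback, conditional GC and the inference of delays from resonances were left open (§5.4). Their calculation rests on an explicit spectral factorisation, which is unavailable in those cases.

### 1.1 Contributions of this study

We compare the full and reduced predictors without computing either. For every stable CTVAR, the subsampled GC satisfies

$$F_\Delta=R\Delta-\Delta^2\Big[\tfrac12w_0+\sum_{\tau>0}w_\tau\big(\tfrac14-\tfrac12\kappa_\tau^2(1-\kappa_\tau)^2\big)\Big]+o(\Delta^2).$$

Here $R$ is the continuous-time GC rate, $w_\tau$ is the squared normalised strength of the source-to-target connection at the point delay $\tau$, and $\kappa_\tau$ is the fractional part of $\tau/\Delta$. To our knowledge, earlier general results stop at the first term.

This expansion follows from a sharper, uniform statement (Theorem 1), which also quantifies smearing and covers conditional GC. We then treat large $\Delta$ (Theorem 3) and the optimal interval (Theorem 5).

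### 1.2 Organisation

Section 2 defines the model. Section 3 states the results, and Section 4 discusses them and earlier work. The longer proofs are in the Appendices.

### 1.3 Notation and conventions

For matrices, $|M|$ and $\langle M,N\rangle$ are the Frobenius norm and inner product, and $M^{\otimes2}=MM^\top$. The $x$ rows of $M$ are $M_{x\cdot}$, and $M_{yy|x}=M_{yy}-M_{yx}M_{xx}^{-1}M_{xy}$. The total variation of a measure $A$ is $\|A\|$.

Functions on $[0,\infty)$ are extended by zero. We write $\hat\varphi(\zeta)=\int e^{-\zeta u}\varphi(u)\,du$, likewise for measures, and $\tilde\varphi(u)=\varphi(-u)^\top$. A dot is a right derivative and $\partial$ a distributional derivative. A prime marks a quantity belonging to the reduced process, from which the source is omitted.

## 2. CTVAR processes and Granger causality

By a *CTVAR* we mean the stationary solution of

$$dU(t)=\Big(\int_{[0,\infty)}A(du)\,U(t-u)\Big)dt+dW(t). \tag{2}$$

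Here $A$ is a real finite matrix measure and $W$ is a Wiener process with positive-definite intensity $\Sigma$. We require stability: $\Phi(\zeta)=\zeta I-\hat A(\zeta)$ is invertible for $\operatorname{Re}\zeta\ge0$.

Under these conditions the solution of $\dot B=A*B$, $B(0)=I$, is integrable, with transform $\Psi=\Phi^{-1}$ (Gripenberg et al., 1990, Ch. 3). The process, its autocovariance and its spectrum are

$$U(t)=\int_{-\infty}^tB(t-s)\,dW(s),\quad \Gamma(t)=\int_0^\infty B(t+u)\Sigma B(u)^\top du,\quad S(\omega)=\Psi(i\omega)\Sigma\Psi(i\omega)^*. \tag{3}$$

The spectrum is continuous and lies between two positive multiples of $(1+\omega^2)^{-1}I$.

Write $U=(V,Y)$, where $Y$ is the source. Unless stated otherwise, $V$ is the target $X$. For conditional GC, $V=(X,Z)$. Let $\mathcal E(h)$ be the error covariance for predicting $U(h)$ from $\{U(t):t\le0\}$. Let $\mathcal E_\Delta$ be that for predicting $U(\Delta)$ from $\{U(-j\Delta):j\ge0\}$. With primes for the same quantities computed from $V$ alone, put

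$$F(h)=\log\frac{\det\mathcal E'_{xx}(h)}{\det\mathcal E_{xx}(h)},\quad F_\Delta=\log\frac{\det\mathcal E'_{\Delta,xx}}{\det\mathcal E_{\Delta,xx}},\quad R=\lim_{h\to0}\frac{F(h)}h,\quad G(\Delta)=\frac{F_\Delta}\Delta. \tag{4}$$

Thus $G$ is the subsampled GC per unit time. The limit $R$ exists by Appendix C.

Let $S^\Delta(\omega)=\sum_{j\in\mathbb Z}S(\omega+2\pi j/\Delta)$. The sampled process has spectrum $S^\Delta/\Delta$, and the Szegő–Kolmogorov formula (Wiener and Masani, 1957) reads

$$\log\det\mathcal E_\Delta=\frac\Delta{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\log\det\big(S^\Delta(\omega)/\Delta\big)\,d\omega. \tag{5}$$

The matrix $S^\Delta(\theta/\Delta)$ is positive definite and jointly continuous in $(\theta,\Delta)$. Prediction error covariances are monotone and homogeneous in the spectrum, so $F_\Delta$ is continuous for $\Delta>0$.

A block lower-triangular change of variables, in the order $X,Z,Y$, preserves (4). It lets us pass to *normalised coordinates*, in which $\Sigma=I$ and the source-to-target block of $A$ becomes

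$$C(du)=\Sigma_{xx}^{-1/2}A_{xy}(du)\,\Sigma_{yy|v}^{1/2}. \tag{6}$$

## 3. Subsampling analysis for a general CTVAR process

### 3.1 Fine sampling

Let $J(u)=C([0,u])$ be the cumulative coupling, and let $\Lambda(x)=\max(1-|x|,0)$. Set $J_0=0$ and $J_j=\Delta^{-1}\int\Lambda(u/\Delta-j)J(u)\,du$ for $j\ge1$. Define the *sampling loss*

$$L(\Delta)=\sum_{j\ge0}\int_0^\infty\Lambda(u/\Delta-j)\,|J(u)-J_j|^2\,du. \tag{7}$$

**Theorem 1.** *For every CTVAR,*

$$\big|G(\Delta)-R+L(\Delta)\big|\le K\Delta^2\qquad(0<\Delta\le1/K). \tag{8}$$

*The constant $K$ depends only on the dimension and on upper bounds for $\|A\|$ and $\|B\|_1$ in normalised coordinates. For conditional GC, (8) holds with $R$ replaced by*

$$R+\frac\Delta2|E_{xz}|^2+\frac2\Delta\int_0^\Delta\langle B_{xz}(u),E_{xz}\rangle\,du, \tag{9}$$

*where $E=\dot B'(0)-\dot B_{vv}(0)$ in those coordinates, and $B'$ is the moving-average kernel of $V$.*

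The proof occupies Appendices A–C. The rate $R$ depends on the dynamics of the system, but the loss involves only $C$. Self-coupling and feedback from target to source cancel, whatever their delays.

No loss formula involving only $C$ can have a smaller order of error. Take $\Sigma=I$ and $A=\begin{pmatrix}-a&c\\-c&-a\end{pmatrix}\delta_0$. The sampled process is a VAR(1) whose noise covariance is a multiple of $I$, and (5) gives

$$F_\Delta=-a\Delta+\log\Big(\cosh a\Delta+\sqrt{\sinh^2a\Delta+\sin^2c\Delta}\Big).$$

Hence $G=R-\frac12c^2\Delta+\frac16c^2\sqrt{a^2+c^2}\,\Delta^2+O(\Delta^3)$. The $\Delta^2$ coefficient depends on $a$, whereas $C$ does not.

### 3.2 Resonance and smearing

Let $w_\tau=|C(\{\tau\})|^2$. Let $\phi$ be the function of period one with $\phi(\kappa)=\frac14-\frac12\kappa^2(1-\kappa)^2$ on $[0,1]$. For a sampling frequency $\nu$, put

$$\ell(\nu)=\tfrac12w_0+\sum_{\tau>0}w_\tau\,\phi(\tau\nu).$$

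**Corollary 2.**

*(i) As $\Delta\to0$, $G(\Delta)=R-\Delta\,\ell(1/\Delta)+o(\Delta)$.*

*(ii) The function $\ell$ is non-constant if and only if $A_{xy}$ has an atom at a positive delay. In that case there is a length $\nu_1$ such that every sufficiently remote frequency interval of length $\nu_1$ contains a local maximum and a local minimum of $G(1/\nu)$.*

*(iii) The curve $G$ determines all positive point delays from source to target, together with their weights $w_\tau$. With $\mu$ the Möbius function,*

$$w_\tau=\sum_{j\ge1}\frac{\mu(j)}{j^4}\,\Xi(\tau/j),\qquad \Xi(s)=\lim_{N\to\infty}\frac{4\pi^4}{3N}\int_1^N\nu\,[R-G(1/\nu)]\cos(2\pi s\nu)\,d\nu.$$

*The same statements hold for conditional GC, with a constant added to $\ell$.*

*Proof.* Let $\xi$ have density $\Lambda$ and distribution function $H$. The $j$th term of (7) is $\Delta$ times the total variance of $J(\Delta(j+\xi))$, or its second moment when $j=0$. Writing $J$ as an integral of indicators gives

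$$L(\Delta)=\Delta\iint\mathcal K(u/\Delta,v/\Delta)\,\langle C(du),C(dv)\rangle, \tag{10}$$

where $\mathcal K$ is symmetric and, for $0\le x\le y$,

$$\mathcal K(x,y)=1-H(y)+\sum_{j\ge1}H(x-j)\,[1-H(y-j)].$$

At most two terms are non-zero. The kernel is Lipschitz, takes values in $[0,1]$, and vanishes for $|x-y|\ge2$. Also $\mathcal K(0,0)=\frac12$. If $x\ge1$ has fractional part $\kappa$, then

$$\mathcal K(x,x)=\tfrac{\kappa^2}2\big(1-\tfrac{\kappa^2}2\big)+\tfrac{(1-\kappa)^2}2\big(1-\tfrac{(1-\kappa)^2}2\big)=\phi(x).$$

By dominated convergence, the part $u\ne v$ of the double integral in (10) tends to zero. Only atoms contribute on the diagonal, and they give $\ell(1/\Delta)+o(1)$. This proves (i).

The function $\ell$ is a uniform limit of sums of continuous periodic functions, so it is almost periodic. It is constant if there are no positive point delays, and $\ell(1/(2\tau))<\ell(0)$ if $w_\tau>0$. In the latter case choose $\inf\ell<\ell_1<\ell_2<\sup\ell$. Every interval of some fixed length $\nu_1/3$ contains points where $\ell<\ell_1$ and points where $\ell>\ell_2$. Uniformly on $[\nu_0,\nu_0+\nu_1]$, we have $\nu_0[R-G(1/\nu)]=\ell(\nu)+o(1)$ as $\nu_0\to\infty$. Continuity now gives both interior extrema, proving (ii).

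The Fourier series of $\phi$ is

$$\phi(x)=\frac7{30}+\frac3{2\pi^4}\sum_{j\ge1}\frac{\cos2\pi jx}{j^4}.$$

By (i), $\Xi(s)=\sum_jj^{-4}w_{s/j}$ for $s>0$. Möbius inversion gives (iii), all sums being absolutely convergent.

Finally, (9) equals $R+\mathrm{const}\cdot\Delta+o(\Delta)$, which gives the conditional statements. ∎

For a single delay, the loss coefficient $\phi$ is largest, $1/4$, when $\Delta$ divides $\tau$. It is smallest, $7/32$, when the delay falls midway between two samples.

Formula (10) also quantifies the conjectured smearing. Spread a coupling matrix $C_0$ uniformly over $[\tau,\tau+\varsigma]$, with $\tau\ge\Delta$. Then

$$L=\Delta|C_0|^2\big[\phi(\tau/\Delta)+O(\varsigma/\Delta)\big]\qquad\text{and}\qquad L\le4|C_0|^2\Delta^2/\varsigma.$$

The connection resonates like a point delay while $\varsigma\ll\Delta$, and ceases to do so once $\Delta\ll\varsigma$. Because (8) is uniform, it applies throughout this transition. More generally, $L=O(\Delta^2)$ whenever $C$ has a bounded density.

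### 3.3 Coarse sampling

For large $\Delta$ the relevant quantity is the normalised partial cross-covariance

$$D(t)=\Gamma_{xx}(0)^{-1/2}\big[\Gamma_{xy}(t)-\Gamma_{xx}(t)\Gamma_{xx}(0)^{-1}\Gamma_{xy}(0)\big]\Gamma_{yy|x}(0)^{-1/2}. \tag{11}$$

Suppose that $\int e^{\sigma u}|A|(du)<\infty$ for some $\sigma>0$, and that $\Psi_{x\cdot}$ has poles in $\operatorname{Re}\zeta>-\sigma$. Let $-\gamma$ be their largest real part and $m+1$ the highest order on that line. Let $\zeta_j=-\gamma+i\omega_j$ be the poles of that order on the line, and set

$$\Psi_j=\frac1{m!}\lim_{\zeta\to\zeta_j}(\zeta-\zeta_j)^{m+1}\Psi_{x\cdot}(\zeta).$$

Define $D_j$ by substituting $\Psi_j\Sigma\Psi(-\zeta_j)^\top$ for $\Gamma_{x\cdot}(t)$ in (11).

**Theorem 3.** *Let $\Delta\to\infty$.*

*(i) For every CTVAR, $F_\Delta\to0$ and*

$$\sqrt{F_\Delta}=\Big(\sum_{j\ge1}|D(j\Delta)|^2\Big)^{1/2}+o\Big(\sum_{j\ge1}|\Gamma_{x\cdot}(j\Delta)|\Big).$$

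*(ii) Under the assumptions above,*

$$F_\Delta=\Delta^{2m}e^{-2\gamma\Delta}\Big(\Big|\sum_jD_je^{i\omega_j\Delta}\Big|^2+o(1)\Big),\qquad F(\Delta)=\Delta^{2m}e^{-2\gamma\Delta}\big(\Theta(\Delta)+o(1)\big).$$

*Here $\Theta$ is a non-negative trigonometric polynomial. Its mean is positive if $X$ is scalar and $A_{xy}\ne0$.*

*(iii) If the exponential moment is finite but there are no such poles, both quantities are $O(e^{-2\sigma_1\Delta})$ for every $\sigma_1<\sigma$.*

The proof is in Appendix D. For a scalar target with $A_{xy}\ne0$, the subsampled and continuous-time GC thus have the same decay exponent whenever some $D_j\ne0$. Without a condition of this kind, black spots can be complete and can fill whole intervals.

**Proposition 4.** *Let $\mathcal Z\subsetneq(0,\infty)$ be relatively closed and contain all positive integer multiples of its elements. There is a bivariate CTVAR such that:*

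- *$F(h)>0$ for every $h>0$;*
- *$F_\Delta=0$ exactly when $\Delta\in\mathcal Z$, and for these $\Delta$ the two sampled series are independent;*
- *if $\mathcal Z\supset[\tau,\infty)$, all delays are at most $\tau$.*

*There is also a bivariate CTVAR with $F_\Delta\asymp\Delta^{-4}$ as $\Delta\to\infty$.*

The proof is in Appendix E. For example, take $\mathcal Z$ to be the complement of $\bigcup_{j\ge1}\big((\tau-\epsilon)/j,\ \tau/j\big)$. The causality is then visible only on a set of sampling intervals whose measure tends to zero with $\epsilon$.

### 3.4 Statistical inference: the optimal sampling interval

Fix a significance level $\alpha\in(0,1)$, and let $c_d$ be the $1-\alpha$ quantile of $\chi^2_d$. Let $p(d,\lambda)$ be the probability that a $\chi^2_d$ variable with noncentrality $\lambda$ is at most $c_d$. Barnett and Seth measure detectability in a record of length $T$ by the nominal Type II error rate

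$$P_{II}(\Delta,T)=p\big(d(\Delta),\ \lfloor T/\Delta\rfloor F_\Delta\big). \tag{12}$$

We allow any positive integer degrees of freedom with $\Delta\,d(\Delta)\to\tau_*\in(0,\infty)$ as $\Delta\to0$. Their model-order rule for (1) has $\tau_*=\tau$.

For fixed $T$ and $\Delta\to0$, the noncentrality stays bounded while $d\to\infty$. So $P_{II}$ tends to its worst value, $1-\alpha$, for every CTVAR. Let $\Delta_T$ be any interval at which $P_{II}(\cdot,T)$ is within a factor two of its infimum.

**Theorem 5.** *Let $T\to\infty$.*

*(i) Suppose that $C$ has an atom, so that $\ell_*=\inf\ell>0$. If $G<R$ on $(0,\infty)$, then*

$$\Delta_T\sim\Big(\frac{R\tau_*}{\ell_*^2\,T}\Big)^{1/3},\qquad \ell(1/\Delta_T)\to\ell_*,$$

$$\log P_{II}(\Delta_T,T)=-\tfrac12RT+\big(\tfrac32+o(1)\big)(R\tau_*\ell_*)^{1/3}T^{2/3}.$$

*If instead $G(\Delta_1)\ge R$ for some $\Delta_1>0$, then $\liminf\Delta_T>0$.*

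*(ii) Suppose that $A_{xy}\ne0$, $A_{yx}=0$ and $\Sigma_{xy}=0$. Then $G<R$ on $(0,\infty)$. If also $C$ has a bounded density, then $\Delta_T\asymp T^{-1/5}$.*

The proof is in Appendix F. For the minimal CTVAR, Barnett and Seth found $R=\sqrt{b^2+c^2}-b$. With $c\neq0$ and $\tau>0$, their numerically located sweet spot therefore obeys

$$\Delta_T\sim\left(\frac{1024\,\tau\,(\sqrt{b^2+c^2}-b)}{49\,c^4\,T}\right)^{1/3},$$

and the fractional part of $\tau/\Delta_T$ tends to $1/2$.

## 4. Discussion

### 4.1 Relationship to previous work

The framework, the three phenomena and the criterion (12) come from Barnett and Seth (2017). Zhou et al. (2014) had observed that GC vanishes linearly with $\Delta$, and that it can oscillate at constant period in $\Delta$. Complex poles produce oscillations of that kind in Theorem 3. Mei et al. (2025) study the sampling asymptotics of conditional GC, and Spinney et al. (2017) the continuous-time limit of transfer entropy.

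Rosinberg et al. (2018) corrected Barnett and Seth's continuous-time factorisation for (1) with correlated noise and replaced it by an approximation scheme. They did not treat subsampling, and we do not use that factorisation. Barnett et al. (2025) compute GC rates for Ornstein–Uhlenbeck processes, which have no delays. Solo (2016) and Anderson et al. (2019) analyse subsampling in discrete time, and Butler et al. (2026) examine sensitivity to sampling rate experimentally. Optimal sampling rates in system identification go back to Åström (1969).

Several of our tools are classical. Appendix B reduces a sampling problem to approximation by step functions, in the manner of Sacks and Ylvisaker (1966). The extraction of atoms from (10) follows the proof of Wiener's lemma for measures. The residue expansion in Appendix D is standard for delay equations (Hale and Verduyn Lunel, 1993). Brockwell et al. (2013) give high-frequency asymptotics of innovation variances for scalar moving averages.

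### 4.2 Implications for causal inference from neurophysiological recordings

At fine sampling, first-order resonance indicates a source-to-target pathway whose spread of delays is small compared with $\Delta$. Delays within the target, within the source or in the reverse direction cannot imitate it. Where the cube-root law applies, an eightfold longer record only halves the best sampling interval.

### 4.3 Limitations and future research directions

Theorem 5 concerns the nominal error rate (12). We do not claim that the exact error of a fitted VAR test has the same exponentially small tail. Conditional GC is treated only for fine sampling. When all $D_j$ vanish, Theorem 3(ii) gives only an upper bound for $F_\Delta$. Measurement noise and anti-aliasing filters are not included.

## Appendix A. Regularity of the reduced process

In Appendices A–C, $\Sigma=I$ and $0<\Delta\le1$. The constant $K$, which may change between lines, and all implied constants depend only on the quantities named in Theorem 1.

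Put $\|\varphi\|_*=\|\varphi\|_2+\|\varphi\|_\infty$ and $[\varphi]=\int_0^\infty\varphi\varphi^\top$. Call a function on $[0,\infty)$ *regular* if it is locally absolutely continuous with $\|\dot\varphi\|_*\le K$.

Let $\beta=\dot B=A*B$ and $g=B+\beta$. Then

$$\beta(u)=A([0,u])+\int_0^uA*\beta,\qquad \zeta\Psi=I+\hat\beta,\qquad(1+\zeta)\Psi=I+\hat g. \tag{A.1}$$

Both $\beta$ and $g$ have $L^1$ norm and total variation at most $K$. Also $|\Phi(i\omega)/(1+i\omega)|\le K$. Hence $k=g+\tilde g+g*\tilde g$ satisfies

$$(1+\omega^2)S(\omega)=I+\hat k(i\omega)\ge I/K,\qquad\|k\|_1+\|\partial k\|\le K. \tag{A.2}$$

These bounds imply $\|k\|_*\le K$. The subprocess $V$ satisfies (A.2) with $k_{vv}$ in place of $k$.

**Lemma A.** *A centred stationary Gaussian process satisfying (A.2) has the law of a CTVAR with $\Sigma=I$. For this CTVAR, $(I+\hat g)^{-1}=I+\hat f$ with $f\in L^1[0,\infty)$, and*

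$$\|\beta\|_*+\|f\|_*+\sup_\omega|\hat\beta(i\omega)|\le K.$$

*Moreover, $\beta-k$ and $f+k$ are regular on $[0,\infty)$.*

*Proof.* We use the theorem of Gohberg and Krein (1958). If $k\in L^1(\mathbb R)$ and $I+\hat k$ is positive definite on the imaginary axis, there are unique $g,f\in L^1[0,\infty)$ with $I+\hat k=(I+\hat g)(I+\hat g)^*$ on the axis and $(I+\hat g)^{-1}=I+\hat f$ for $\operatorname{Re}\zeta\ge0$. By uniqueness they are real.

The identities $(I+\hat k)(I+\hat f)^*=I+\hat g$ and $(I+\hat f)(I+\hat k)=(I+\hat g)^*$ give

$$g=k+k*\tilde f,\qquad f=-k-f*k\qquad\text{on }(0,\infty).$$

By (A.2), $|I+\hat f|\le K$ on the axis. Plancherel's theorem therefore bounds $\|g\|_2$ and $\|f\|_2$ by $K$, and Cauchy–Schwarz then bounds their sup norms. The derivatives $\partial k*\tilde f$ and $f*\partial k$ are integrable and have $\|\cdot\|_*\le K$. So $g-k$ and $f+k$ are regular, and $f$ has finite variation.

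Consequently

$$A=-(I\delta_0+f+\partial f) \tag{A.3}$$

is a finite measure with $\zeta I-\hat A=(1+\zeta)(I+\hat f)$. It defines a stable CTVAR with the given spectrum.

Its kernel $B$ is the convolution of $I\delta_0+g$ with $e^{-u}1_{u\ge0}$. Thus $B$ and $\beta=g-B$ have $\|\cdot\|_*\le K$, so $B$ is regular, and hence so is $\beta-k$. Finally, $|I+\hat\beta|\le|I+\hat g|\le K$ on the axis. ∎

Applying the lemma to $U$ and to $V$ shows that

$$e=\beta'-\beta_{vv}\quad\text{is regular}. \tag{A.4}$$

We need one further estimate. Let $P$ replace a function by its mean on each cell $[j\Delta,(j+1)\Delta)$, $j\ge0$, and let $Q=1-P$. Define

$$\bar\varphi(u)=\frac1\Delta\int_0^\Delta\varphi(u+s)\,ds,\qquad\nabla_t\varphi(u)=\varphi(u+t)-\varphi(u).$$

Let $\mathsf T\varphi$, a function on $[0,\infty)$, be either $\nabla_t\varphi$ with $0<t\le1$, or $Q\bar\varphi$ with $t=\Delta$. Integrating the derivative over intervals of length at most $2t$ shows the following:

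- If $\varphi$ is regular, then $\|\mathsf T\varphi\|_*\le Kt$ and $\|Q\varphi\|_*\le K\Delta$.
- If $\varphi$ has variation at most $K$, then $\|\mathsf T\varphi\|_1\le Kt$ and $\|\mathsf T\varphi\|_\infty\le K$.

Suppose $\varphi$ is a sum of functions of these two kinds, as $\beta$ and $\beta'$ are. Hölder's inequality then gives

$$[\mathsf T\varphi]=O(t),\qquad[\mathsf T\varphi+\rho]=[\mathsf T\varphi]+O(t^2)\quad\text{whenever }\|\rho\|_*\le Kt. \tag{A.5}$$

## Appendix B. Prediction from a subsampled history

**Lemma B.** *For a process as in Lemma A,*

$$\mathcal E(h)=\int_0^hBB^\top,\qquad\mathcal E_\Delta=\mathcal E(\Delta)+\Delta^2[Q\bar\beta]+O(\Delta^4).$$

*Proof.* For a row-valued $\varphi\in L^2[0,\infty)$, set

$$\mathcal N(\varphi)=\int_{-\infty}^0(\varphi+\varphi*g)(-s)\,dW(s).$$

We apply this map to matrices row by row. Since $I+\hat g$ has a bounded causal inverse, $\mathcal N$ is an isomorphism onto the closed span of the past increments of $W$. By (A.2),

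$$\mathbb E\,\mathcal N(\varphi)\mathcal N(\psi)^\top=\int_0^\infty(\varphi+\varphi*k)\psi^\top,\qquad\mathbb E|\mathcal N(\psi)|^2\ge\|\psi\|_2^2/K. \tag{B.1}$$

By (A.1), $U(-t)=\mathcal N(e^{t-u}1_{u\ge t}I)$ for $t\ge0$. The rows of these functions span a dense subspace of $L^2[0,\infty)$. So $U$ and the increments of $W$ have the same past, which gives the formula for $\mathcal E(h)$.

For $t=0,\Delta,2\Delta,\dots$, the closed span of these rows is the space $\mathcal S$ of functions equal to a constant row times $e^{-u}$ on each cell. The sampled past is therefore $\mathcal N(\mathcal S)$. Let $\Pi$ be the $L^2$ projection onto $\mathcal S$. On each cell its integral kernel is $\Delta^{-1}+O(1)$, so $P-\Pi$ has norm $O(\Delta)$ on both $L^2$ and $L^\infty$.

Restrict $\bar\beta$ to $[0,\infty)$. The predictor of $U(\Delta)-U(0)$ from the continuous past is

$$\Delta\int_{-\infty}^0\bar\beta(-s)\,dW(s)=\Delta\,\mathcal N(\varphi),\qquad\varphi=\bar\beta+\bar\beta*f.$$

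We have $\|\bar\beta\|_*\le K$. The Fourier transform of $\bar\beta$ is also bounded by $K$: averaging does not increase $|\hat\beta|$, and the piece discarded on $[-\Delta,0)$ has $L^1$ norm at most $K$.

By Lemma A, $\partial f$ is a measure of mass at most $K$ plus a function of $L^2$ norm at most $K$. Young's inequality and Plancherel's theorem now show that $\bar\beta*f$ is regular and $\|\varphi\|_*\le K$. Put

$$q=\varphi-\Pi\varphi=Q\bar\beta+Q(\bar\beta*f)+(P-\Pi)\varphi.$$

The last two terms have $\|\cdot\|_*\le K\Delta$. By (A.5),

$$[q]=[Q\bar\beta]+O(\Delta^2),\qquad\|q\|_2^2\le K\Delta. \tag{B.2}$$

The primitive $q_1(u)=\int_0^uQq$ vanishes at every grid point, so $\|q_1\|_2\le\Delta\|q\|_2$. Since $\Pi q=0$, we have $q=\partial q_1+(P-\Pi)q$. Hence

$$\|q*k\|_2\le\|q_1\|_2\|\partial k\|+K\Delta\|q\|_2\|k\|_1\le K\Delta\|q\|_2.$$

By (B.1), $\mathcal N(q)$ therefore has covariance $[q]+O(\Delta^2)$. For $\psi\in\mathcal S$, its covariance with $\mathcal N(\psi)$ is $\int(q*k)\psi^\top$. Its projection on the sampled past thus has variance at most $K\Delta^2\|q\|_2^2=O(\Delta^3)$.

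After projection on the sampled past, $\mathcal N(\varphi)$ and $\mathcal N(q)$ leave the same residual, whose covariance is $[q]+O(\Delta^2)$. By orthogonality, $\mathcal E_\Delta-\mathcal E(\Delta)$ is $\Delta^2$ times this covariance. Now apply (B.2). ∎

## Appendix C. Calculation of the sampling loss

We prove Theorem 1. In this appendix $J(u)=A_{vy}([0,u])$ includes the $z$ rows, if there are any. By (A.1), $\beta_{vy}-J$ is regular and vanishes at zero.

**Continuous history.** The $vv$ block of $\omega^2S=(I+\hat\beta)(I+\hat\beta)^*$ equals $(I+\hat\beta')(I+\hat\beta')^*$. Inverting the transforms gives

$$e(t)=\int_0^\infty\big[\beta_{v\cdot}(u+t)\beta_{v\cdot}(u)^\top-\beta'(u+t)\beta'(u)^\top\big]du \tag{C.1}$$

for almost every $t>0$. Both sides are continuous, so this holds for all $t\ge0$. In particular, $E=e(0)=[\beta_{v\cdot}]-[\beta']$ is symmetric. By (A.4), $e(t)=E+O(t)$.

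For any $\varphi\in L^2[0,\infty)$,

$$\int_0^\infty\big[\varphi(u+t)\varphi(u)^\top+\varphi(u)\varphi(u+t)^\top\big]du=2[\varphi]-\int_0^t\varphi^{\otimes2}-[\nabla_t\varphi].$$

Apply this to (C.1) plus its transpose. By (A.4) and (A.5),

$$[\nabla_t\beta']=[\nabla_t\beta_{vv}]+O(t^2),\qquad[\nabla_t\beta_{vy}]=[\nabla_tJ]+O(t^2).$$

On $[0,t]$ we have $\beta'=\beta_{vv}+E+O(t)$ and $\beta_{vy}=J+O(t)$. Therefore

$$e(t)+e(t)^\top=2E+tE^2+N(t)-\Omega(t)+O(t^2), \tag{C.2}$$

where

$$N(t)=(B_{vv}(t)-I)E+E(B_{vv}(t)-I)^\top,\qquad\Omega(t)=\int_{\mathbb R}\big(J(u+t)-J(u)\big)^{\otimes2}du.$$

Next, $B'(u)=B_{vv}(u)+\int_0^ue$, with $B_{vv}(u)=I+O(u)$, and $B_{vy}(u)=\int_0^uJ+O(u^2)$. Hence

$$B'(u)^{\otimes2}-B_{v\cdot}(u)^{\otimes2}=\int_0^u(e+e^\top)+uN(u)+u^2E^2-\Big(\int_0^uJ\Big)^{\otimes2}+O(u^3).$$

Insert (C.2) and integrate over $[0,\Delta]$, noting that $uN(u)+\int_0^uN$ is the derivative of $u\int_0^uN$. With $M=\Delta^{-1}\int_0^\Delta(B_{vv}-I)=O(\Delta)$, we obtain

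$$\begin{aligned}\mathcal E'(\Delta)-\mathcal E_{vv}(\Delta)={}&\Delta^2\big(E+\tfrac12\Delta E^2+ME+EM^\top\big)\\&-\int_0^\Delta(\Delta-t)\Omega(t)\,dt-\int_0^\Delta\Big(\int_0^uJ\Big)^{\otimes2}du+O(\Delta^4).\end{aligned} \tag{C.3}$$

The two integrals are $O(\Delta^3)$. So the limit $R$ exists and equals $\operatorname{tr}E_{xx}$.

**Subsampled history.** Apply Lemma B to $U$ and to $V$. By (A.4) and (A.5),

$$[Q\bar\beta']=[Q\bar\beta_{vv}]+O(\Delta^2),\qquad[Q\bar\beta_{vy}]=[Q\bar J]+O(\Delta^2).$$

Thus $\mathcal E'_\Delta-\mathcal E_{\Delta,vv}$ is given by (C.3) with a third term, $\Delta^2[Q\bar J]$, subtracted.

Regard $\bar J$ as defined on all of $\mathbb R$, and let $\mathcal V(u)=\Delta^{-1}\int_0^\Delta(J(u+s)-\bar J(u))^{\otimes2}ds$. A covariance is half the mean square difference of two independent copies, so

$$\int_{\mathbb R}\mathcal V=\frac1{2\Delta^2}\int_0^\Delta\!\!\int_0^\Delta\Omega(|s-t|)\,ds\,dt=\frac1{\Delta^2}\int_0^\Delta(\Delta-t)\Omega(t)\,dt.$$

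The second integral in (C.3) is $\Delta^2\int_{-\Delta}^0\bar J^{\otimes2}$. For $j\ge1$, the mean of $\bar J$ on $[(j-1)\Delta,j\Delta)$ is $J_j$. Since $J_0=0$, the three subtracted terms sum to $\Delta^2\mathbf L$, where

$$\mathbf L=\sum_{j\ge0}\int_{(j-1)\Delta}^{j\Delta}\big[\mathcal V+(\bar J-J_j)^{\otimes2}\big]=\sum_{j\ge0}\int\Lambda(u/\Delta-j)\,(J(u)-J_j)^{\otimes2}du.$$

We have $\mathbf L=O(\Delta)$ and $\operatorname{tr}\mathbf L_{xx}=L(\Delta)$.

**The determinant.** By Lemma B and (A.5), $\mathcal E_{\Delta,vv}=\Delta(I+M+M^\top)+O(\Delta^3)$. For $\Delta\le1/K$ it follows that $F_\Delta=\log\det(I+\Delta\mathbf H)$, where

$$\mathbf H=\big(E+\tfrac12\Delta E^2+ME+EM^\top-\mathbf L\big)_{xx}-(M+M^\top)_{xx}E_{xx}+O(\Delta^2).$$

Expanding the logarithm gives $G=\operatorname{tr}\mathbf H-\frac12\Delta|E_{xx}|^2+O(\Delta^2)$. The terms in $|E_{xx}|^2$ cancel, as do those in $\langle M_{xx},E_{xx}\rangle$. What remains is

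$$G=R-L+\tfrac12\Delta|E_{xz}|^2+2\langle M_{xz},E_{xz}\rangle+O(\Delta^2).$$

This is the conditional statement. When $Z$ is absent it is (8). ∎

## Appendix D. Limiting behaviour for large sampling intervals

We prove Theorem 3.

**Part (i).** Change variables block-triangularly so that $\Gamma(0)=I$ and $\Gamma_{xy}=D$. Both $\Gamma$ and $\dot\Gamma$ are integrable. For $\Delta\ge1$,

$$\varepsilon=\sum_{j\ge1}|\Gamma(j\Delta)|\le\int_\Delta^\infty(|\Gamma|+|\dot\Gamma|)\to0.$$

The covariance operator $\mathbf T$ of $(U(-j\Delta))_{j\ge0}$ is thus $I+O(\varepsilon)$ in operator norm.

Let $\mathbf c_x$ and $\mathbf c_y$ be the covariances of $X(\Delta)$ with the sampled pasts of $X$ and $Y$. Their Hilbert–Schmidt norms are at most $\varepsilon_x=\sum_{j\ge1}|\Gamma_{x\cdot}(j\Delta)|$. Partitioned regression gives

$$\mathcal E'_\Delta-\mathcal E_{\Delta,xx}=\mathbf d\,\mathbf T_{yy|x}^{-1}\mathbf d^\top,\qquad\mathbf d=\mathbf c_y-\mathbf c_x\mathbf T_{xx}^{-1}\mathbf T_{xy}=\mathbf c_y+O(\varepsilon\varepsilon_x).$$

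Since $\mathcal E_{\Delta,xx}\to I$, we get $\sqrt{F_\Delta}=|\mathbf d|(1+o(1))=|\mathbf c_y|+o(\varepsilon_x)$, as required.

**Parts (ii) and (iii).** In $\operatorname{Re}\zeta>-\sigma$, the function $\hat A$ is bounded and holomorphic. So $\Psi$ is meromorphic there, with finitely many poles in any smaller closed half-plane, and $\Psi(\zeta)-(\zeta+\sigma)^{-1}I=O(|\zeta|^{-2})$ at infinity.

Shift the inversion contour for the $x$ rows of this difference to the left. If there are no poles, we get $B_{x\cdot}(t)=O(e^{-\sigma_1t})$. Part (iii) then follows from (i) and from

$$0\le\mathcal E'(h)-\mathcal E_{xx}(h)\le\int_h^\infty B_{x\cdot}\Sigma B_{x\cdot}^\top.$$

Otherwise the residues give $B_{x\cdot}(t)=t^me^{-\gamma t}\big(\sum_j\Psi_je^{i\omega_jt}+o(1)\big)$. By dominated convergence,

$$t^{-m}e^{\gamma t}B_{x\cdot}(t+u)-\sum_je^{i\omega_jt}\Psi_je^{\zeta_ju}\to0\quad\text{in }L^2([0,\infty),du). \tag{D.1}$$

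Substituting in (3) gives $\Gamma_{x\cdot}(t)=O(t^me^{-\gamma t})$ and $D(t)=t^me^{-\gamma t}\big(\sum_jD_je^{i\omega_jt}+o(1)\big)$. The formula for $F_\Delta$ follows from (i).

Let $\xi_j=\Psi_j\int_{-\infty}^0e^{-\zeta_js}dW(s)$, and let $\xi_j^\perp$ be its residual after projection on the complex span of the continuous past of $X$. The matrix $\mathcal E'(h)-\mathcal E_{xx}(h)$ is the covariance of the corresponding residual of $\int_{-\infty}^0B_{x\cdot}(h-s)\,dW(s)$. Since $\mathcal E_{xx}(h)\to\Gamma_{xx}(0)$, (D.1) gives the formula for $F(h)$, with

$$\Theta(h)=\mathbb E\Big|\Gamma_{xx}(0)^{-1/2}\sum_je^{i\omega_jh}\xi_j^\perp\Big|^2.$$

Suppose that $X$ is scalar and $\Theta$ has mean zero. Then every $\xi_j^\perp=0$. So $\Psi_j/(i\omega-\zeta_j)$ is an $L^2$ limit of scalar functions times $\Psi_{x\cdot}(i\omega)$. As $\Psi_j\ne0$, the row $\Psi_{x\cdot}(i\omega)$ has constant direction. Since $i\omega\Psi(i\omega)\to I$, this forces $\Psi_{xy}\equiv0$, and hence $A_{xy}=0$. ∎

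## Appendix E. CTVAR processes with prescribed black spots

We prove Proposition 4. Let $r\in C^3(\mathbb R)$ vanish on $(-\infty,0]$ and be integrable together with its first three derivatives. Put $\psi=r-\ddot r$. Take independent Ornstein–Uhlenbeck processes $X$ and $Y_0$, each with autocovariance $\frac12e^{-|t|}$, and set

$$Y(t)=Y_0(t)+\int_0^\infty\psi(s)X(t+s)\,ds.$$

Then $\Gamma_{xy}=r$, and

$$I+\hat k=(1+\omega^2)S=\begin{pmatrix}1&\hat\psi\\\hat\psi^*&1+|\hat\psi|^2\end{pmatrix}$$

has determinant one. Condition (A.2) holds, so by Lemma A the pair $(X,Y)$ has the law of a CTVAR.

The reduced prediction error at horizon $h$ is $X(h)-e^{-h}X(0)$. Its covariance with $Y(-s)$ is $r(s+h)-e^{-h}r(s)$. Thus $F(h)=0$ exactly when $e^sr(s)$ has period $h$ on $[0,\infty)$. Since $r(0)=0$, we also find that $F_\Delta=0$ exactly when $r(j\Delta)=0$ for all $j\ge1$. In that case every sampled cross-covariance vanishes, so the two Gaussian series are independent.

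Choose $r$ with zero set $(-\infty,0]\cup\mathcal Z$, such that $r$ and its first three derivatives are $O(e^{-2t})$. A sum of non-negative smooth bumps with sufficiently small coefficients has these properties. Then $e^sr(s)$ tends to zero without vanishing identically, so it is not periodic. This proves the first two assertions.

If $\mathcal Z\supset[\tau,\infty)$, then $\psi$ is supported in $[0,\tau]$. The adjugate formula gives $(I+\hat k)^{-1}=I+\hat k_1$, with $k_1$ supported in $[-\tau,\tau]$. From $I+\hat f=(I+\hat g)^*(I+\hat k_1)$ we see that $f$ vanishes beyond $\tau$. By (A.3), so does $A$.

For the last assertion, take $r(t)=t^{-2}$ for large $t$ and apply Theorem 3(i). ∎

## Appendix F. Location of the optimal sampling interval

We prove Theorem 5.

**One-way systems.** Assume the hypotheses of (ii). We show that, for some $c_0>0$,

$$R-G(\Delta)\ge c_0\min(\Delta,1)^2. \tag{F.1}$$

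Put $S_0=S_{xx|y}$ and $S_1=S_{xx}-S_0\ge0$. Then $S_1\not\equiv0$, because $S_{xy}=\Psi_{xy}\Sigma_{yy}\Psi_{yy}^*$. By (5), Geweke's (1982) total dependence per unit time is

$$\mathcal I(\Delta)=\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\log\frac{\det S_{xx}^\Delta}{\det(S^\Delta)_{xx|y}}\,d\omega.$$

The quantity $\Delta\mathcal I(\Delta)$ is the sum of three non-negative terms: $F_\Delta$, the reverse GC, and $\log(\det\mathcal E_{\Delta,xx}\det\mathcal E_{\Delta,yy}/\det\mathcal E_\Delta)$. Since $Y$ is autonomous, its incoming GC rate is zero, so the second term is $O(\Delta^3)$ by Theorem 1. The third is $O(\Delta^2)$, because $\mathcal E_\Delta/\Delta=\Sigma+O(\Delta)$ and $\Sigma_{xy}=0$. Hence $\mathcal I(\Delta)\to R$, and Fatou's lemma gives

$$R\ge\frac1{2\pi}\int_{\mathbb R}\log\det(I+S_0^{-1}S_1)\,d\omega.$$

Schur complements are superadditive, so $(S^\Delta)_{xx|y}\ge S_0^\Delta$. Also, $\log\det(I+\cdot)$ is subadditive on positive-semidefinite matrices. Applying this to the sum defining $S_1^\Delta$ and unfolding the integral gives, for every $\Delta$,

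$$G(\Delta)\le\mathcal I(\Delta)\le\frac1{2\pi}\int_{\mathbb R}\log\det\big(I+(S_0^\Delta)^{-1}S_1\big)\,d\omega.$$

This integrand is everywhere at most the previous one. On a compact interval where $S_1\ne0$,

$$S_0^\Delta(\omega)-S_0(\omega)\ge S_0(\omega+2\pi/\Delta)\ge c_1\min(\Delta,1)^2I$$

for some $c_1>0$. On that interval the $t$-derivative of $\log\det(I+(S_0+tI)^{-1}S_1)$ is $\operatorname{tr}[(S_0+S_1+tI)^{-1}-(S_0+tI)^{-1}]$. This is negative and bounded away from zero for $0\le t\le c_1$. Subtracting the two integrals proves (F.1).

**The $\chi^2$ tail.** The function $p(d,\lambda)$ decreases in $\lambda$ and is non-decreasing in $d$ (Das Gupta and Perlman, 1974). For a standard normal vector $\xi$ in $\mathbb R^d$,

$$p(d,\lambda)=e^{-\lambda/2}\,\mathbb E\big[e^{\sqrt\lambda\,\xi_1};\ |\xi|^2\le c_d\big].$$

By symmetry the expectation is at least $1-\alpha$, and it is at most $e^{\sqrt{\lambda c_d}}$. For $0<\eta<1$, restrict it to the ball of radius $\eta\sqrt{c_d}/2$ centred at $(1-\eta/2)\sqrt{c_d}$ on the first axis. This gives the lower bound

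$$(1-\alpha)(\eta/2)^de^{-c_d/2}e^{(1-\eta)\sqrt{\lambda c_d}}.$$

Since $c_d/d\to1$, it follows that

$$\log p(d,\lambda)=-\lambda/2+(1+o(1))\sqrt{\lambda c_d}\qquad\text{as }\lambda/d\to\infty. \tag{F.2}$$

**The scale of $\Delta_T$.** Put $\mathcal H_T(\Delta)=\log P_{II}(\Delta,T)+RT/2$. Since $F_\Delta$ is bounded, the noncentrality lies between $TG(\Delta)-O(1)$ and $TG(\Delta)$.

In the first case of (i), Corollary 2, continuity and $G(\infty)=0$ give $R-G\asymp\min(\Delta,1)^s$ with $s=1$. In the bounded-density case of (ii), Theorem 1, (10) and (F.1) give the same with $s=2$. In both cases $R>0$.

Let $\delta=T^{-1/(2s+1)}$, so that $T\delta^s=\sqrt{T/\delta}$. By (F.2), uniformly for $x$ in compact subsets of $(0,\infty)$,

$$\frac{\mathcal H_T(x\delta)}{T\delta^s}=\frac{R-G(x\delta)}{2\delta^s}+\sqrt{\frac{R\tau_*}x}+o(1). \tag{F.3}$$

Thus $\mathcal H_T(\Delta_T)\le K_1T\delta^s$ for a constant $K_1$. The bound $p\ge(1-\alpha)e^{-\lambda/2}$ then gives $R-G(\Delta_T)=O(\delta^s)$, so $\Delta_T=O(\delta)$.

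Conversely, fix $x>0$. For large $T$, every $\Delta\le x\delta$ has noncentrality at most $RT$ and $d(\Delta)\ge\lfloor\tau_*/(2x\delta)\rfloor$. By monotonicity and (F.2),

$$\mathcal H_T(\Delta)\ge T\delta^s\big(\sqrt{R\tau_*/(2x)}+o(1)\big).$$

For small $x$ this exceeds $K_1T\delta^s$. Hence $\Delta_T\asymp\delta$, which completes (ii).

**The constant for point delays.** For $s=1$, Corollary 2 turns the right side of (F.3) into

$$\Big(\tfrac12\ell_*x+\sqrt{R\tau_*/x}\Big)+\tfrac12x\big[\ell(1/(x\delta))-\ell_*\big]+o(1).$$

The first bracket has a unique minimum, equal to $\frac32(R\tau_*\ell_*)^{1/3}$, at $x=(R\tau_*/\ell_*^2)^{1/3}$. The second term is non-negative. By almost periodicity, it can be made smaller than any given positive number by shifting the sampling frequency a bounded amount. Such a shift changes $x$ by $o(1)$. So at $\Delta_T$ the first bracket tends to its minimum and the second term to zero. This gives the three limits in (i).

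Finally, suppose that $C$ has an atom and $G(\Delta_1)\ge R$. Corollary 2 gives $G<R$ near zero, so $R>0$. Monotonicity and the upper bound for $p$ give

$$\mathcal H_T(\Delta_1)\le\sqrt{RTc_{d(\Delta_1)}}+O(1).$$

If $\Delta_T\to0$ along a subsequence, monotonicity and (F.2) give $\mathcal H_T(\Delta_T)\ge(1+o(1))\sqrt{RTc_d}$ for every fixed $d$. Taking $d>d(\Delta_1)$ contradicts the definition of $\Delta_T$. ∎
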